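# A short convergence proof for the interpolation variants of Newton's method in several variables

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonlinear systems; Newton's method; Quadrature rules; Convergence order

**Abstract.** A short proof is given of the theorem of Cordero and Torregrosa on quadrature variants of Newton's method. Suppose that a sufficiently smooth system has a nonsingular Jacobian at a solution, and that its derivatives of orders $2,\dots,d$ vanish there. Then the local order of convergence is at least $2d+1$ if the quadrature rule is exact up to degree $2d-1$, and at least $2d$ if it is exact up to degree $2d-2$. The proof splits the error into two terms at the Newton point and bounds each by Taylor's formula. It treats both cases and every $d\ge1$ at once, and computes no derivative of the iteration function. Examples show that both orders are attained.

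## 1. Introduction

A common way to raise the order of Newton's method is to replace the derivative by a weighted mean of derivatives taken along the Newton step.

For a single equation, Weerakoon and Fernando [1] reached order three with the trapezoidal rule, and Frontini and Sormani [2] did so with a general interpolatory rule. Their family was extended to systems in [3], and its attraction properties were studied in [4]. The effect of vanishing higher derivatives on Newton's method is discussed by Ford and Pennline [5]. Cordero and Torregrosa [6, Theorem 2] joined these two lines of work. They obtained the orders $2d$ and $2d+1$, for sufficiently exact rules, at a nonsingular solution where the derivatives of orders $2,\dots,d$ vanish.

The proof in [6] differentiates the iteration function in coordinates, with the help of three lemmas of derivative formulas. The calculation is carried to the fourth derivative, and the identities for general $d$ are then stated without derivation. Shorter arguments, based on multilinear expansions, are available for particular third-order methods; see Eshaghi Gordji et al. [7] and Grau-Sánchez et al. [8]. Graça and Lima [9] analyze a related recursive family of arbitrary order in one variable, again by repeated differentiation. We know of no other proof of the theorem of [6] for general $d$.

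In this paper the theorem is derived from one observation: up to the error of the quadrature rule, the method is a Newton step followed by a second step with an approximate Jacobian. The first step has order $d+1$ and the approximate Jacobian is accurate to order $d$, which accounts for the exponent $2d+1$.

The ingredients are classical. The gain in order from such a second step underlies the frozen-derivative and Newton–secant methods (see Traub [10], and Ortega and Rheinboldt [11]), and Lemma 2 below adapts that argument. Multiplying the error by the mean Jacobian, so that its inverse need not be expanded, is already done in [6,7]. The contribution here is the reduction of the whole theorem to these ideas.

Let $F:D\subseteq\mathbb R^n\to\mathbb R^n$ have Jacobian $J_F$, and let $\alpha$ be a solution of $F(x)=0$. An iteration $x^{(k+1)}=G(x^{(k)})$ has *order at least* $p\ge2$ at $\alpha$ if $\|G(x)-\alpha\|\le C\|x-\alpha\|^p$ for some constant $C$ and all $x$ near $\alpha$. Our only tool is Taylor's formula, in which $\Phi^{(j)}(z)v^j$ denotes the $j$th derivative of $\Phi$ at $z$ applied to $j$ copies of $v$.

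**Theorem 1** (See [12, Section 8.14]). *Let $\Phi$ be a vector- or matrix-valued function of class $C^s$, $s\ge1$, on an open set containing a closed ball $B\subset\mathbb R^n$. If $z$ and $z+v$ lie in $B$, then*

$$\Big\|\Phi(z+v)-\sum_{j=0}^{s-1}\frac{1}{j!}\Phi^{(j)}(z)v^j\Big\|\le\frac{\|v\|^s}{s!}\max_{B}\|\Phi^{(s)}\|.$$

Section 2 describes the methods and contains the complete proof. Section 3, on which the proof does not depend, gives examples showing that the orders are sharp.

## 2. Description of the methods and convergence analysis

Throughout, $F$ is continuously differentiable on an open neighborhood $D$ of $\alpha$, with $F(\alpha)=0$ and $J_F(\alpha)$ nonsingular. Fix a quadrature rule with knots $\tau_1,\dots,\tau_m\in[0,1]$ and real weights $A_1,\dots,A_m$ of sum $1$. For $x$ near $\alpha$, write

$$e=x-\alpha,\qquad u=J_F(x)^{-1}F(x),\qquad y=x-u,\qquad \eta_i=x-\tau_iu.$$

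Thus $y$ is the Newton point, and the points $\eta_i$ lie on the segment from $x$ to $y$. The methods of [6] are

$$x^{(k+1)}=G(x^{(k)}),\qquad G(x)=x-L^{-1}F(x),\qquad L=L(x)=\sum_{i=1}^mA_iJ_F(\eta_i).\tag{1}$$

The symbol $O(\cdot)$ refers to points close to $\alpha$, with constants depending only on $F$ and the rule. By continuity, $J_F(x)^{-1}$ exists and is bounded near $\alpha$. Since $F(x)=O(\|e\|)$, the vectors $u$, $y-\alpha$ and $\eta_i-\alpha$ are all $O(\|e\|)$. In particular, for small $e$, the points $x$, $y$ and $\eta_i$ lie in a fixed closed ball $B\subset D$ centered at $\alpha$, on which Theorem 1 will be applied. Moreover, $L\to J_F(\alpha)$ as $x\to\alpha$, so $L^{-1}$ also exists and is bounded near $\alpha$.

The theorem has one hypothesis on the rule and one on the derivatives at $\alpha$. Each yields one estimate.

**Lemma 1.** *Let $F$ be of class $C^p$, $p\ge2$, and suppose that*

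$$\sum_{i=1}^mA_i(1-\tau_i)^h=\frac1{h+1},\qquad h=0,1,\dots,p-2,\tag{2}$$

*that is, the rule is exact on $[0,1]$ up to degree $p-2$. Then*

$$Lu-F(x)+F(y)=O(\|e\|^p).$$

**Proof.** We have $\eta_i=y+(1-\tau_i)u$ and $x=y+u$. Expanding $J_F$ and $F$ about $y$, by Theorem 1 with $s=p-1$ and $s=p$ respectively, gives

$$Lu=\sum_{h=0}^{p-2}\Big(\sum_{i=1}^mA_i(1-\tau_i)^h\Big)\frac{F^{(h+1)}(y)u^{h+1}}{h!}+O(\|u\|^p),$$

$$F(x)-F(y)=\sum_{h=0}^{p-2}\frac1{h+1}\,\frac{F^{(h+1)}(y)u^{h+1}}{h!}+O(\|u\|^p).$$

The two sums coincide by (2), and $u=O(\|e\|)$. $\square$

**Lemma 2.** *Let $F$ be of class $C^{d+1}$, $d\ge1$, and suppose that*

$$F^{(j)}(\alpha)=0,\qquad j=2,\dots,d,\tag{3}$$

*that is, all partial derivatives of these orders vanish at $\alpha$ (no condition if $d=1$). Then*

$$L(y-\alpha)-F(y)=O(\|e\|^{2d+1}).$$

**Proof.** By (3), the expansions of $J_F$ and $F$ about $\alpha$ reduce to

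$$J_F(z)=J_F(\alpha)+O(\|z-\alpha\|^d),\qquad F(z)=J_F(\alpha)(z-\alpha)+O(\|z-\alpha\|^{d+1}).$$

Taking $z=x$ gives $J_F(x)(y-\alpha)=J_F(x)e-F(x)=O(\|e\|^{d+1})$, so $y-\alpha=O(\|e\|^{d+1})$. Taking $z=\eta_i$ and using $\sum_i A_i=1$ gives $L-J_F(\alpha)=O(\|e\|^d)$. Finally, taking $z=y$,

$$L(y-\alpha)-F(y)=\big(L-J_F(\alpha)\big)(y-\alpha)+O(\|y-\alpha\|^{d+1})=O\big(\|e\|^d\,\|y-\alpha\|\big)=O(\|e\|^{2d+1}).\qquad\square$$

Adding the two estimates proves the theorem. The values $p=2d+1$ and $p=2d$ below are the two cases of [6, Theorem 2].

**Theorem 2** (Cordero and Torregrosa). *Let $d\ge1$ be an integer and $p\in\{2d,2d+1\}$. Let $F:D\subseteq\mathbb R^n\to\mathbb R^n$ be of class $C^p$ on an open neighborhood $D$ of a zero $\alpha$, with $J_F(\alpha)$ nonsingular. Assume (2) and (3). Then, for every $x^{(0)}$ sufficiently close to $\alpha$, the sequence (1) is well defined and converges to $\alpha$ with order at least $p$.*

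**Proof.** Since $e=u+(y-\alpha)$, the definition of $G$ gives

$$L\big(G(x)-\alpha\big)=Le-F(x)=\big[Lu-F(x)+F(y)\big]+\big[L(y-\alpha)-F(y)\big].\tag{4}$$

As $d+1\le p\le2d+1$, Lemmas 1 and 2 apply and both brackets are $O(\|e\|^p)$. Because $L^{-1}$ is bounded, there are $C,r>0$ such that $G(x)$ is defined and

$$\|G(x)-\alpha\|\le C\|x-\alpha\|^p\qquad\text{whenever }\|x-\alpha\|\le r.\tag{5}$$

Decrease $r$ so that $Cr^{p-1}\le\frac12$. If $\|x^{(0)}-\alpha\|\le r$, each step then at least halves the error. The iterates therefore stay in this ball and converge to $\alpha$, with order at least $p$ by (5). $\square$

In [6] the order is obtained from the vanishing at $\alpha$ of all partial derivatives of $G$ of orders $1,\dots,p-1$. This form of the conclusion also follows: $G$ is of class $C^{p-1}$ near $\alpha$, and (5) forces its Taylor polynomial of degree $p-1$ to be the constant $\alpha$. The order in [6] is likewise a lower bound. No more can hold for every $F$, since an affine $F$ satisfies (3) for all $d$ and gives $G\equiv\alpha$.

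The particular methods of [6] are recovered by checking (2).

- The midpoint and trapezoidal rules are exact up to degree one. With $d=1$, they give order at least three.
- The method M1, with knots $0,\frac23$ and weights $\frac14,\frac34$, comes from a rule exact up to degree two. It has order at least four when $F''(\alpha)=0$.
- The two-point Gauss rule (M2) and Simpson's rule (NS) are exact up to degree three. They give order at least five when $F''(\alpha)=0$.

## 3. Test examples

In the following examples $\alpha=0$. The first two are scalar and satisfy (3). They extend to any dimension by applying the same function to each coordinate, since the iteration then decouples.

**(a)** *The order $2d+1$ is attained.* Take any rule satisfying (2) with $p=2d+1$, and let $F(x)=x+x^{d+1}$. The degree of $F$ is less than $p$, so the remainders in the proof of Lemma 1 vanish and $Lu=F(x)-F(y)$. Hence, for small $x\ne0$,

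$$y=\frac{d\,x^{d+1}}{1+(d+1)x^d},\qquad L=\frac{F(x)-F(y)}{x-y}=1+\sum_{j=0}^{d}x^{d-j}y^j.$$

Identity (4) becomes $L\,G(x)=(L-1)y-y^{d+1}$, and therefore

$$G(x)=d\,x^{2d+1}+O(|x|^{2d+2}).$$

The order is exactly $2d+1$, however accurate the rule may be.

**(b)** *The order $2d$ is attained.* Take any rule satisfying (2) with $p=2d$ but not with $p=2d+1$, so that

$$\mu=\sum_{i=1}^mA_i(1-\tau_i)^{2d-1}\ne\frac1{2d}.$$

Let $F(x)=x+x^{2d}$. Then $\eta_i=(1-\tau_i)x+O(x^2)$, and so $L=1+2d\mu\,x^{2d-1}+O(x^{2d})$. From $L\,G(x)=Lx-F(x)$ we get

$$G(x)=(2d\mu-1)\,x^{2d}+O(|x|^{2d+1}).$$

The order is exactly $2d$. For M1 and $d=2$ we have $\mu=\frac5{18}$, and the leading coefficient is $\frac19$.

**(c)** *A particular system may converge faster.* For $F(x_1,x_2)=(\sin x_1+x_2\cos x_1,\;x_1-x_2)$, Table 3 of [6] reports computational order five for M1. This function is odd, so $F''(0)=0$ and Theorem 2 gives $G(x)=O(\|x\|^4)$. But $G$ is smooth and also odd, so its Taylor expansion has no terms of degree four. The order is therefore at least five.

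## 4. Conclusions

The theorem of Cordero and Torregrosa follows, for every $n$ and $d$, from the identity (4). Its first term is a quadrature error, which is $O(\|e\|^p)$ under the exactness condition (2). Its second term comes from correcting a Newton step with an approximate Jacobian, and is $O(\|e\|^{2d+1})$ under the vanishing condition (3). Together they give local order at least $p\in\{2d,2d+1\}$ at a nonsingular zero of a $C^p$ function. Examples (a) and (b) show that neither order can be raised under these hypotheses.
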